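# Sharp Thresholds for Higher-Order Synchronizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-based methods for group synchronization inspect only the shortest cycles of a graph or hypergraph, whereas synchronizability is a condition on all of its cycles. We determine when the shortest cycles are enough on the Erdős–Rényi $n$-uniform hypergraph. For each $n$ and each cycle order $k$ we find a sharp threshold. Below it, there are data that pass every cycle test and cannot be synchronized. Above it, simultaneously for all data, the optimal value of the nonconvex synchronization problem is within a constant factor of the average cycle inconsistency. No ground truth or noise model is assumed. For $k\ge2$ this holds over every group. For $k=1$, which includes triangles in graphs, it can fail for general groups, but we prove it for matrix groups. In particular, the fundamental group of a random clique complex loses all nontrivial low-dimensional representations at the threshold where every edge lies in a triangle, long before it becomes trivial.

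## 1 Introduction

Group synchronization asks for elements $g_1,\dots,g_m$ of a group $G$ that fit measured ratios $g_ug_v^{-1}$ on the edges of a graph. Duncan and Kileel [1] extended the problem to hypergraphs, where each hyperedge reports the relative positions of $n$ vertices. They proved that such data are synchronizable exactly when all cycles of order one, of every length, are consistent. They left open a condition in terms of cycles of higher order, such as the short cycles used by their algorithm CHMP.

In this paper we answer that question, in a quantitative form, for the random hypergraph model of [1].

### 1.1 Motivation and Earlier Work

Robust methods for rotation averaging and cryo-electron microscopy clean their input by comparing measurements along short cycles [1, 2, 3]. Their guarantees assume that a ground truth exists and that many measurements agree with it. The data reveal only how consistent the short cycles are. One would like this observable quantity to certify that a good global solution exists.

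For exact data and abelian groups, this is a question about the first homology of a random complex. The threshold for random 2-complexes was found in [4, 5, 6], with a quantitative version over $\mathbb Z/2$ in [7]. The variant in which uncovered pairs are omitted is treated over $\mathbb Z/2$ in [8]. For triangles in a random graph, the threshold is due to Kahle [9] over $\mathbb Q$ and to DeMarco, Hamm and Kahn [10] over $\mathbb Z/2$. Integer coefficients are the subject of the recent preprint [11].

Groups such as $SO(3)$, $SE(3)$ and $S_N$ are not abelian, and for them the question concerns the fundamental group. That group stays nontrivial until the density is larger by a power of $m$ [12, 13, 14]. In random 2-complexes, Meshulam [15] excluded quotients of polynomial order at a constant multiple of the homological threshold. Chapman and Peled [16] proved stability with permutation coefficients in the simply connected range. Kozma and Lubotzky [17] used Bézout's theorem to exclude representations of fixed dimension, with image of size greater than two, for Gromov's random groups. Related agreement tests on high-dimensional expanders are studied in [18, 19].

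### 1.2 Contribution of This Work

**A higher-order synchronizability condition:** Theorem 3.1 shows that short cycles of any order $k\ge2$ determine the global optimum up to a constant factor, uniformly over all groups.

**Matrix groups below simple connectivity:** Theorem 3.2 proves the same for $k=1$ and matrix groups. It covers the number of outliers, truncated and ordinary least squares, and the unsquared objective of [1]. For graphs, it extends the threshold theorems of [9, 10] in degree one to nonabelian groups and to inexact data.

**Sharpness:** Theorem 3.3 shows that every threshold constant is exact. Proposition 3.4 shows that for $k=1$ some restriction on the group is necessary.

The proofs use the cone argument of [4, 5], Garland's method [20], locally minimal cochains [21], and double sampling [22]. Counting representations by algebraic geometry follows the idea of [17]. The main new step treats graphs, where the edges carry both the unknowns and the randomness. We encode the data by their values on a sparse random subgraph, in the spirit of sampling arguments in property testing [23]. This leaves few enough sign patterns for a union bound.

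## 2 Problem Setup

### 2.1 Potentials and Losses

Fix $n\ge2$. The hypergraph $\mathcal H(n,m,p)$ has vertex set $V=[m]$, and its hyperedge set $H$ contains each $n$-set independently with probability $p$. A *hyperedge potential* assigns to each $h\in H$ a tuple $(x_v)_{v\in h}$ in $G$, up to common right multiplication. We record it by the ratios $\gamma^h_{uv}=x_ux_v^{-1}$. It is *synchronizable* if some $g\in G^V$ satisfies $\gamma^h_{uv}=g_ug_v^{-1}$ for all $h$ and all $u,v\in h$.

**Definition 2.1 (Loss).** A *loss* on $G$ is a bi-invariant function of the form $\ell(x,y)=\|b(x)-b(y)\|^2$, where $b$ is an injective map from $G$ to a Hilbert space. We write $\ell(x)=\ell(x,1)$.

Every group carries the *outlier loss* $\mathbf 1\{x\ne y\}$. On a subgroup of $U(d)$, Schoenberg's theorem [24] gives the losses $\|x-y\|_F^s$ for $0<s\le2$, and
$$\ell_\sigma(x,y)=1-\exp\left(-\|x-y\|_F^2/\sigma^2\right).$$
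The latter is within a constant factor of the truncated square $\min(1,\|x-y\|_F^2/\sigma^2)$.

Since $\sqrt\ell$ is a bi-invariant metric, $\ell(x^{-1},y^{-1})=\ell(x,y)$ and
$$\ell(x,z)\le2\ell(x,y)+2\ell(y,z),\qquad \ell(x_1\cdots x_r,\,y_1\cdots y_r)\le r\sum_i\ell(x_i,y_i).\tag{1}$$
For a nonempty family $C\subseteq H$, define
$$\mathrm{OPT}(C)=\inf_{g\in G^V}\frac1{|C|}\sum_{h\in C}c_h(g),\qquad c_h(g)=\sum_{\{u,v\}\subseteq h}\ell(\gamma^h_{uv},g_ug_v^{-1}),$$
and put $\mathrm{OPT}=\mathrm{OPT}(H)$. For the outlier loss, $\mathrm{OPT}$ is comparable to the least fraction of hyperedges whose removal leaves synchronizable data. For $\|x-y\|_F$ on $SO(2)$ or $SO(3)$, it is comparable to the minimum of the geodesic objective of [1], divided by $|H|$.

### 2.2 Short Cycles

Fix an order $1\le k\le n-1$. A $k$-cycle in the sense of [1] is a cyclic sequence of distinct vertices, with a hyperedge chosen to contain each window of $k+1$ consecutive vertices. It is consistent if the successive ratios read in these windows multiply to the identity of $G^k$.

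The shortest $k$-cycles have $k+1$ vertices. They are all consistent exactly when any two hyperedges $h,h'$ with at least $k+1$ common vertices agree on their intersection. Indeed, using $h'$ for the first window and $h$ for the others gives $\gamma^{h'}_{uv}\gamma^h_{vu}=1$ in the first coordinate, and the converse is immediate. For $k=n-1$ this condition is empty. The shortest informative cycles then have $n+1$ vertices, and these are the cycles of CHMP.

**Definition 2.2 (Short Cycle).** For $k\le n-2$, a *short cycle* is a pair of distinct hyperedges with at least $k+1$ common vertices. For $k=n-1$, it is a family of $n+1$ hyperedges on $n+1$ vertices. Let $\mathcal C$ be the set of short cycles, and put
$$d_C=\mathrm{OPT}(C),\qquad \mathrm{INC}=\frac1{|\mathcal C|}\sum_{C\in\mathcal C}d_C.$$

For $k=n-1\ge2$, the quantity $d_C$ tests synchronizability of the whole family $C$. This is stronger than the product test of [1]. For example, over $\mathbb Z/3$, let the triple $uvw\subset[4]$ assign $a_{vw}$ to $u$, where $a$ is symmetric, $a_{13}=1$, $a_{14}=-1$, and the other four values vanish. All products along 2-cycles are trivial, but $123$ and $124$ disagree on $12$.

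## 3 Higher-Order Synchronizability

The density parameter and its critical value are
$$\mu=\begin{cases}p\binom{m-k-1}{n-k-1},&k\le n-2,\\[2pt](m-n)p^n,&k=n-1,\end{cases}\qquad\quad \mu^*=\begin{cases}(k+1)\binom{n-1}{k}^{-1}\log m,&k\le n-2,\\[2pt]\left(n-\frac1n\right)\log m,&k=n-1.\end{cases}$$

| $n$ | $k$ | short cycle | critical $p$ |
|---|---|---|---|
| 2 | 1 | triangle | $(3\log m/(2m))^{1/2}$ |
| 3 | 1 | two triples sharing a pair | $(\log m)/m$ |
| 3 | 2 | tetrahedron | $(8\log m/(3m))^{1/3}$ |
| 4 | 2 | two quadruples sharing a triple | $(\log m)/m$ |

Fix $\varepsilon>0$. "With high probability" (w.h.p.) refers to the hypergraph as $m\to\infty$. The data may be chosen after the hypergraph is drawn.

**Theorem 3.1.** *Let $k\ge2$ and $\mu\ge(1+\varepsilon)\mu^*$. There is $K=K(n,\varepsilon)$ such that w.h.p., for every group, every loss and every hyperedge potential,*
$$K^{-1}\,\mathrm{INC}\le\mathrm{OPT}\le K\,\mathrm{INC}.\tag{2}$$

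**Theorem 3.2.** *Let $k=1$ and $\mu\ge(1+\varepsilon)\mu^*$. In each of the following settings, w.h.p. (2) holds for every hyperedge potential.*

- **(A)** *$G$ is any subgroup of $GL_d(\mathbb C)$ with $d\le\mu^{1/7}$, and $\ell$ is the outlier loss. Here $K=K(n,\varepsilon)$.*
- **(B)** *$G$ is a fixed closed subgroup of $U(d)$, and $\ell=\ell_\sigma$ for any $\sigma\in(0,1]$. Here $K=K(n,\varepsilon,G)$.*
- **(C)** *$G$ is as in (B), and $\ell=\|x-y\|_F^s$ for a fixed $0<s\le2$. Here $K=K(n,\varepsilon,G,s)$.*

With the outlier loss, (2) implies that the data are synchronizable whenever all short cycles are. It also implies that sampling $O(1/\mathrm{OPT})$ short cycles estimates the least fraction of outliers within a constant factor.

**Theorem 3.3.** *Let $1\le k\le n-1$ and $1\le\mu\le(1-\varepsilon)\mu^*$. Then w.h.p. every nontrivial group admits a hyperedge potential that is synchronizable on each short cycle but is not synchronizable.*

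The proof of Theorem 3.3 is in Appendix A.

**Proposition 3.4.** *Let $k=1$ and $p=m^{-a}$, where either $n=2$ and $\frac13<a<\frac12$, or $n=3$ and $\frac12<a<1$. Then w.h.p. some group admits a hyperedge potential that is synchronizable on each short cycle but is not synchronizable.*

*Proof.* Let $X$ be the clique complex of the graph if $n=2$, and the complex generated by $H$ if $n=3$. In the second case w.h.p. every pair is covered, so $X$ is the Linial–Meshulam complex. In the stated ranges $X$ is w.h.p. connected and $G=\pi_1(X)$ is nontrivial [12, 13, 14].

Fix a rooted spanning tree, and let $\gamma_{uv}\in G$ be the class of the loop determined by the edge $uv$. These elements multiply to $1$ around every face, so they define a hyperedge potential that is synchronizable on each short cycle. If $\gamma_{uv}=g_ug_v^{-1}$ on all edges, then $g$ is constant along the tree. All the generators $\gamma_{uv}$ are then trivial, a contradiction. ∎

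Applying a representation to this $\gamma$ and using Theorem 3.2(A) gives the following.

**Corollary 3.5.** *If $\mu=(m-2)p^2\ge(\frac32+\varepsilon)\log m$, then w.h.p. the fundamental group of the clique complex of $\mathcal H(2,m,p)$ has no nontrivial complex representation of dimension at most $\mu^{1/7}$.*

Dimension one is the vanishing of integral first homology, for which we refer to [11] and claim no novelty.

In Sections 4–6 we assume $\mu\ge(1+\varepsilon)\mu^*$. The symbols $\lesssim$ and $\asymp$ hide constants with the same dependence as $K$.

## 4 Reduction to an Edge Potential

Section 4.1 collects properties of the random hypergraph. Section 4.2 reduces Theorems 3.1 and 3.2 to one inequality about pairwise data.

### 4.1 Structure of the Hypergraph

Near the threshold some overlaps are checked by very few cycles, and these must be set aside. Fix a small $\theta=\theta(n,\varepsilon)>0$. For $k\le n-2$, call a $(k+1)$-set *rich* if it lies in at least $\theta\mu$ hyperedges, and *poor* otherwise. The *core* $H^\circ$ consists of the hyperedges with no poor subset. For $k=n-1$, put $H^\circ=H$.

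For a vertex set $\tau$ with $1\le|\tau|\le k$, the *link* $L_\tau$ is a weighted graph on $V\setminus\tau$, with isolated vertices discarded.

- If $|\tau|\le n-2$, the weight of $ww'$ is the number of core hyperedges containing $\tau\cup\{w,w'\}$.
- If $|\tau|=n-1$, the weight is $1$ when $\tau\cup\{w,w'\}$ carries a short cycle, and $0$ otherwise.

In a weighted graph, let $(w,w')$ be a random oriented edge drawn by weight, and let $w''$ be an independent copy of $w$. The graph is a *$\lambda$-expander* if its normalized adjacency matrix has second eigenvalue at most $\lambda$. Equivalently, every Hilbert-valued function $F$ satisfies
$$\mathbb E\|F(w)-F(w')\|^2\ge(1-\lambda)\,\mathbb E\|F(w)-F(w'')\|^2.\tag{3}$$

**Lemma 4.1.** *If $\theta$ is small enough, the following hold w.h.p.*

1. *$|H|\asymp m^np$ and $|\mathcal C|\asymp\mu|H|$. Every hyperedge lies in $O(\mu)$ short cycles, and in at least $\theta\mu$ if $k=n-1$.*
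2. *Every $k$-set lies in $\asymp m^{n-k}p$ core hyperedges and in $o(m^{n-k}p)$ other hyperedges.*
3. *Suppose $k\le n-2$. Every $k$-set lies in $o(m)$ poor sets. Every rich set lies in $\asymp\mu$ core hyperedges and in $O(1)$ others. For each $h\in H$, the rich subsets of $h$ form a connected hypergraph spanning $h$.*
4. *All links are $o(1)$-expanders.*

The proof is in Appendix A. From now on we work on this event. Evaluating each $d_C$ at one global $g$ and using part 1 gives $\mathrm{INC}\lesssim\mathrm{OPT}$. Only the reverse inequality remains.

### 4.2 From Hyperedges to Pairs

An *edge potential* assigns $\gamma_{uv}=\gamma_{vu}^{-1}\in G$ to all pairs of vertices. Its *defect* on a triple is
$$\delta(uvw)=\ell(\gamma_{uv}\gamma_{vw}\gamma_{wu}),$$
which does not depend on the order of the vertices.

Let $\nu$ be the law of a uniform ordered triple inside a uniform core hyperedge if $n\ge3$, and of a uniform ordered triangle if $n=2$. We also write $\nu$ for its pair and vertex marginals. Put
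$$D(\gamma)=\mathbb E_\nu\,\delta(uvw),\qquad \mathcal E(\gamma)=\inf_g\,\mathbb E_\nu\,\ell(\gamma_{uv},g_ug_v^{-1}).$$

**Proposition 4.2.** *For every loss and hyperedge potential there is an edge potential $\gamma$ with $D(\gamma)\lesssim\mathrm{INC}$ and $\mathrm{OPT}\lesssim\mathrm{INC}+\mathcal E(\gamma)$.*

*Proof.* If $n=2$, extend the data by $1$ to non-edges. By (1), $\delta\lesssim d_C$ on each triangle $C$. By Lemma 4.1(1), the pair marginal of $\nu$ is comparable to the uniform law on $H$. Both claims follow.

Let $n\ge3$, and put $F_{uv}(h)=b(\gamma^h_{uv})$ for $u<v$. If $h,h'\in C$ both contain $u$ and $v$, then (1) gives
$$\|F_{uv}(h)-F_{uv}(h')\|^2\lesssim d_C.\tag{4}$$
Draw $h$ uniformly from $H^\circ$ and a uniform $i$-subset $\tau\subseteq h$. Define
$$\Gamma_i=\mathbb E\sum_{\{u,v\}\subseteq\tau}\operatorname{Var}\big(F_{uv}(h)\mid\tau\big).$$
We show that $\Gamma_2\lesssim\mathrm{INC}$.

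*The top level.* Suppose $k\le n-2$ and $|\tau|=k+1$. The variance is half the mean squared distance between two conditionally independent samples $h,h'$. A given pair $h\ne h'$ is sampled with probability $O(1/(\mu|H|))$, and only if it is a short cycle. So (4) gives $\Gamma_{k+1}\lesssim\mathrm{INC}$.

Suppose $k=n-1=|\tau|$. The hyperedges containing $\tau$ correspond to the vertices of $L_\tau$, which all have degree $\asymp\mu$. By (3) and (4), the variance is at most a constant times the average of $d_C$ over the $\asymp mp\mu$ edges of $L_\tau$. Each $\tau$ has probability $\asymp m^{1-n}$, so $\Gamma_{n-1}\lesssim\mathrm{INC}$.

*The descent.* Let $2\le i\le\min(k,n-2)$. Condition on an $i$-set $\tau$ and fix $F=F_{uv}$ with $u,v\in\tau$. Choose distinct $w,w'$ uniformly in $h\setminus\tau$, so that $(w,w')$ is a random edge of $L_\tau$. Put
$$\bar F(w)=\mathbb E[F(h)\mid w],\qquad \zeta=\mathbb E\|F(h)-\bar F(w)\|^2.$$
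Then $\mathbb E\|\bar F(w)-\bar F(w')\|^2\le4\zeta$, and (3) gives $\operatorname{Var}\bar F\le3\zeta$. Hence $\operatorname{Var}F\le4\zeta$. Averaging over $\tau$ yields $\Gamma_i\le4\Gamma_{i+1}$, and therefore $\Gamma_2\lesssim\mathrm{INC}$.

*The edge potential.* For a pair $uv$ covered by the core, choose $\gamma_{uv}$ among the core values $\gamma^h_{uv}$ to minimize the mean loss to those values. Put $\gamma_{uv}=1$ on other pairs. For a uniform pair in a uniform core hyperedge,
$$\mathbb E\,\ell(\gamma^h_{uv},\gamma_{uv})\le2\Gamma_2.$$
Since $\gamma^h_{uv}\gamma^h_{vw}\gamma^h_{wu}=1$, inequality (1) gives $D(\gamma)\lesssim\mathrm{INC}$ and $\mathrm{OPT}(H^\circ)\lesssim\mathrm{INC}+\mathcal E(\gamma)$.

*The remaining hyperedges.* Let $k\le n-2$ and $h\in H$. By Lemma 4.1(3), any two vertices of $h$ are joined by a path of fewer than $n$ pairs, each inside a rich subset of $h$. Compare $h$ on each such pair with the $\asymp\mu$ other core hyperedges through that subset. By (1) and (4),
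$$c_h(g)\lesssim\frac1\mu\sum_{h'\in H^\circ:\ \{h,h'\}\in\mathcal C}\big(d_{\{h,h'\}}+c_{h'}(g)\big).$$
Summing over $h$ and using Lemma 4.1(1) gives $\mathrm{OPT}\lesssim\mathrm{INC}+\mathrm{OPT}(H^\circ)$. ∎

Both theorems are now reduced to proving that
$$\mathcal E(\gamma)\lesssim D(\gamma)\quad\text{for every edge potential }\gamma.\tag{5}$$

## 5 Cycles of Order at Least Two

The *cone* at a vertex $z$ is the assignment $g_z=1$, $g_u=\gamma_{uz}$. Its loss is zero on pairs containing $z$ and is $\delta(uvz)$ on any other pair $uv$. Thus (1) gives
$$\delta(uvw)\le3\big(\delta(uvz)+\delta(vwz)+\delta(wuz)\big).\tag{6}$$
For $n\ge3$, the pair marginal of $\nu$ is $O(m^{-2})$ everywhere, by Lemma 4.1. Averaging over $z$ therefore gives, for any $k$,
$$\mathcal E(\gamma)\lesssim m^{-3}\sum_{uvw}\delta(uvw)\qquad(n\ge3).\tag{7}$$

*Proof of Theorem 3.1.* We bound the right side of (7) by $O(D(\gamma))$. If $k\ge3$, then $\nu$ is comparable to the uniform law on triples by Lemma 4.1(2), and we are done.

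Let $k=2$. It suffices to find a set $R$ of triples such that every pair lies in $o(m)$ triples outside $R$, and
$$m^{-3}\sum_R\delta\lesssim D(\gamma).$$
Indeed, each triple then has at least $m/2$ choices of $z$ for which the three triples on the right of (6) lie in $R$. Each member of $R$ is used at most $3m$ times. So the sum of $\delta$ over all triples is $O(\sum_R\delta)$.

If $n\ge4$, the rich triples form such a set by Lemma 4.1(3).

If $n=3$, call $z$ an *apex* of $uvw$ when $uvz,vwz,wuz\in H$. Let $R$ consist of the triples with at least $\theta\mu$ apexes. Then $H\subseteq R$ by Lemma 4.1(1).

Fix $uv$ and condition on $Z=\{z:uvz\in H\}$, which has size $(1+o(1))mp$. For $w\notin Z\cup\{u,v\}$, the apex counts of $uvw$ are independent with law $\mathrm{Bin}(|Z|,p^2)$. Each is below $\theta\mu$ with probability $o(1)$. By Hoeffding's inequality, w.h.p. every pair lies in $o(m)$ triples outside $R$.

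Since $mp^2\ge m^{1/3}$, Chernoff's bound shows that w.h.p. each hyperedge is used by $O(mp^2)$ choices of a triple and an apex. Averaging (6) over apexes gives
$$m^{-3}\sum_R\delta\lesssim\frac{mp^2}{m^3\mu}\sum_H\delta\asymp D(\gamma).\qquad∎$$

## 6 Cycles of Order One

For $k=1$, Proposition 3.4 rules out any argument that works for all groups. Section 6.1 proves (5) when $\mathcal E(\gamma)$ is small. Sections 6.2 and 6.3 show that, for matrices, a small defect forces $\mathcal E(\gamma)$ to be small. Until Section 6.4 we work in settings (A) and (B), where $\ell\le1$.

Let $\Sigma$ be the graph $H$ if $n=2$, and the graph of rich pairs if $n\ge3$. It is an almost regular $o(1)$-expander. For $n=2$ this follows from Theorem A.1. For $n\ge3$ it holds because the complement has maximum degree $o(m)$. By Lemma 4.1, the pair marginal of $\nu$ is comparable to the uniform law on the edges of $\Sigma$. Applying (3) to the indicator of $W\subseteq V$ gives
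$$\mathbb P_\nu(u,v\in W)\lesssim\big(\nu(W)+o(1)\big)\,\nu(W).\tag{8}$$

### 6.1 Nearly Synchronizable Data

**Lemma 6.1.** *Let $X,X'$ be independent copies of a finitely supported random element of $G$. Suppose that $x=1$ minimizes $\mathbb E\,\ell(X,x)$ over $G$, and call the minimum $a$. Then*
$$\mathbb E\,\ell(X,X')\ge\max(a,\ 2a-Ba^2),$$
*where $B=2$ in setting (A) and $B$ depends only on $G$ in setting (B).*

*Proof.* The bound $a$ follows by conditioning on $X'$. In setting (A), $\mathbb P(X=X')\le(1-a)^2+a^2$, which gives the other bound.

In setting (B), regard matrices as a real Euclidean space. Put $Y=(X-I)/\sigma$, $y=\|Y\|^2$ and $\psi=e^{-y}$, so that $\mathbb E\psi=1-a$. By minimality, $\mathbb E[\psi Y]$ is normal to $G$ at $I$. Since $G$ is a compact smooth submanifold, the normal component of $x-I$ has norm at most $C_G\|x-I\|^2$ for all $x\in G$. Using $ye^{-y}\le1-e^{-y}$,
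$$\|\mathbb E[\psi Y]\|\le C_G\,\sigma\,\mathbb E[ye^{-y}]\le C_G\,a.$$
Let $t=\langle Y,Y'\rangle$. Comparing coefficients shows that $\sum_{j\ge2}(2y)^j/j!\le2(e^y-1)^2$. By Cauchy–Schwarz,
$$e^{2t}-1-2t\le\sum_{j\ge2}\frac{2^j(yy')^{j/2}}{j!}\le2(e^y-1)(e^{y'}-1).$$
Therefore
$$1-\mathbb E\,\ell(X,X')=\mathbb E[\psi\psi'e^{2t}]\le(1-a)^2+2C_G^2a^2+2a^2.$$
We may take $B=3+2C_G^2$. ∎

**Proposition 6.2.** *There is a constant $\eta_0>0$ such that, for large $m$, $\mathcal E(\gamma)\le\eta_0$ implies $\mathcal E(\gamma)\le400\,D(\gamma)$.*

*Proof.* Write $\mathcal E=\mathcal E(\gamma)$. The infimum is attained, because the objective takes finitely many values in (A) and $G$ is compact in (B). Replacing $\gamma_{uv}$ by $g_u^{-1}\gamma_{uv}g_v$ preserves all defects, so we may assume that $g\equiv1$ is a minimizer.

Given $v$, draw $w,w''$ independently from the conditional pair law of $\nu$. Put
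$$a_v=\mathbb E\,\ell(\gamma_{vw}),\qquad t_v=\mathbb E\,\ell(\gamma_{vw},\gamma_{vw''}).$$
Then $\mathbb E_\nu a_v=\mathcal E$. Changing $g_v$ alone cannot lower the objective, so Lemma 6.1 applies to $X=\gamma_{vw}$. Let $W=\{v:a_v>1/(2B)\}$. We obtain $t_v\ge a_v$ for all $v$, and $t_v\ge\frac32a_v$ for $v\notin W$.

By Markov's inequality, $\nu(W)\le2B\mathcal E$. For small $\eta_0$ and large $m$, (8) gives $\mathbb P_\nu(v,w\in W)\le\mathcal E/2$. Since $\ell\le1$,
$$\mathcal E\le2\,\mathbb E_\nu[a_v\mathbf 1_{v\notin W}]+\mathbb P_\nu(v,w\in W).$$
Hence $\mathbb E_\nu[a_v\mathbf 1_{v\notin W}]\ge\mathcal E/4$, and so $\mathbb E_\nu t_v\ge\frac98\mathcal E$.

On the other hand, every triple satisfies
$$\sqrt{\ell(\gamma_{vw},\gamma_{vw'})}\le\sqrt{\ell(\gamma_{ww'})}+\sqrt{\delta(vww')}.$$
Under $\nu$ and given $v$, the pair $(w,w')$ is a random edge of $L_v$. By (3) and Minkowski's inequality,
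$$\sqrt{(1-o(1))\tfrac98\,\mathcal E}\le\sqrt{\mathcal E}+\sqrt{D(\gamma)}.$$
The claim follows because $\sqrt{9/8}>1.05$. ∎

### 6.2 A Uniform Sampling Lemma

Let $Y$ be the hyperedge set of $\mathcal H(n,m,p)$, and suppose $N=p\binom mn\to\infty$. We consider two kinds of *objects*:

- $n$-sets, which are *present* when they belong to $Y$;
- if $n=2$ and $mp^2\gtrsim\log m$, triples, which are *present* when they span a triangle.

Fix one kind, and let $M$ be the expected number of present objects. For a set $S$ of objects, let $x(S)$ be its density among all objects. Let $y(S)$ be the number of its present members divided by $M$. Call a deterministic family $\mathcal F$ of such sets *small* if, uniformly over collections of $O(M)$ objects, its members have $e^{o(N)}$ distinct intersections with the collection.

**Lemma 6.3.** *If $\mathcal F$ is small and $\alpha>0$ is fixed, then w.h.p. every $S\in\mathcal F$ satisfies*
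$$x(S)\le8y(S)+\alpha\qquad\text{and}\qquad y(S)\le8x(S)+\alpha.$$

*Proof.* Let $Y'$ be an independent copy of $Y$, let $Y^+=Y\cup Y'$, and define $y',y^+$ with the same normalization $M$. W.h.p. $Y^+$ has at most $3N$ hyperedges, each involved in $O(M/N)$ present objects. Condition on such a $Y^+$.

Then $Y$ retains each hyperedge independently with probability $1/(2-p)\ge1/2$, so $\mathbb E\,y(S)\ge y^+(S)/8$. By the bounded differences inequality,
$$\mathbb P\big(y(S)<y^+(S)/8-\alpha/16\big)\le e^{-\Omega(N)}.$$
This event depends on $S$ only through its members present in $Y^+$. A union bound, and the same argument for $Y'$, show that w.h.p.
$$y'(S)\le8y(S)+\alpha/2\quad\text{and}\quad y(S)\le8y'(S)+\alpha/2\quad\text{for all }S\in\mathcal F.\tag{9}$$

If $Y$ violates the lemma, choose a violating $S$ as a function of $Y$. Given $Y$, the variable $y'(S)$ has mean $x(S)$ and variance $O(1/N)$. So $|y'(S)-x(S)|\le\alpha/16$ with conditional probability $1-o(1)$, and then (9) fails. Hence a violation has probability $o(1)$. ∎

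To show that a family is small we use the sign pattern bound of Warren and Pollack–Roy [25, Theorem 6.2.1]. It implies that $Q$ real polynomials of degree at most $12$ in $t\ge2$ variables have at most
$$\big(600(1+Q/t)\big)^t\tag{10}$$
sign patterns.

### 6.3 Approximate Synchronization

**Proposition 6.4.** *For each $\eta>0$ there is $\eta'>0$ such that w.h.p. every edge potential in setting (A) or (B) with $D(\gamma)\le\eta'$ has $\mathcal E(\gamma)\le\eta$.*

*Proof.* Fix a small $\alpha>0$ and take $\eta'=\alpha^2$. We show that $\mathcal E(\gamma)\lesssim\sqrt\alpha$, with a constant independent of $\alpha$.

For arbitrary $d\times d$ matrices $\gamma_{uv}$ and a real number $r$, put
$$T(\gamma,r)=\big\{\,u<v<w:\ \|\gamma_{uv}\gamma_{vw}\gamma_{wu}-I\|_F^2>r\,\big\}.$$
In both settings, the triples whose defect exceeds a given level in $(0,1)$ form a set of this kind. We treat $r$ and the real and imaginary parts of all entries as variables. The matrices $\gamma_{uv}$ and $\gamma_{vu}$ get separate variables, so that no inverses occur. In (A) we use $d=\lfloor\mu^{1/7}\rfloor$, which covers all smaller dimensions.

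**Case $n\ge3$.** Let $S(\gamma,r)$ consist of the $n$-sets containing a member of $T(\gamma,r)$. Here $M=N\asymp m^2\mu$, and there are $\asymp d^2m^2$ variables. The logarithm of (10) is $O(d^2m^2\log\mu)=o(N)$, so these sets form a small family.

Given $\gamma$, let $T=\{\delta>\alpha\}$, and let $S$ be the corresponding set of $n$-sets. Markov's inequality gives $\nu(T)\le\alpha$. Only $o(N)$ hyperedges lie outside the core, so $y(S)\lesssim\alpha$. By Lemma 6.3, $x(S)\lesssim\alpha$. The density of $T$ is at most $x(S)$, so the mean of $\delta$ over all triples is $O(\alpha)$. Now apply (7).

**Case $n=2$.** There are now more variables than edges, so the same count fails. We replace $\gamma$ by an edge potential $\hat\gamma$ that depends on far fewer variables.

*Step 1: a sparse encoding.* Put $\beta=\mu^{-1/3}$. Write $H=H_0\cup H_1$, where $H_0$ and $H_1$ are independent random graphs with edge probabilities $\beta p$ and $(1-\beta)p/(1-\beta p)\sim p$. Given $H$, the graph $H_0$ retains each edge independently with probability $\beta$.

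For every pair $uv$, choose $z_{uv}$ uniformly among its common neighbors in $H_0$, if there are any. Let $\omega$ denote $H_0$ together with these choices. Define
$$\hat\gamma_{uv}=\gamma_{u z_{uv}}\,\gamma_{z_{uv}v},$$
and put $\hat\gamma_{uv}=I$ if there is no common neighbor. This uses only the values of $\gamma$ on $H_0$.

*Step 2: the encoded potentials are sampled fairly.* Let $\mathcal F_\omega$ be the family of all sets $T(\hat\gamma,r)$. Let $\mathcal F'_\omega$ be the family of sets of pairs $\{uv:uvz\in T\}$, for $T\in\mathcal F_\omega$ and $z\in V$.

W.h.p. $|H_0|\asymp\beta N$. There are then $\asymp d^2\beta N$ variables, and the defining polynomials have degree at most $12$. For $Q=O(\mu N)$, the logarithm of (10) is
$$O(d^2\beta N\log\mu)=O(N\mu^{-1/21}\log\mu)=o(N).$$
The choice of $z$ adds $\log m=o(N)$. So both families are small.

Since $\omega$ is independent of $H_1$, we may condition on $\omega$ and apply Lemma 6.3 to $H_1$. Every triangle of $H_1$ is a triangle of $H$, and $H$ has only $o(N)$ further edges. Together with Lemma 4.1(1), this shows that w.h.p.
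$$x(T)\lesssim\nu(T)+\alpha\quad(T\in\mathcal F_\omega),\qquad\quad\nu(S)\lesssim x(S)+\alpha\quad(S\in\mathcal F'_\omega).\tag{11}$$
With the constants fixed, (11) is an event determined by $(H,\omega)$. Hence w.h.p. the graph $H$ is such that (11) has conditional probability at least $3/4$. Fix such an $H$. This choice does not depend on $\gamma$.

*Step 3: choosing the encoding after the data.* Let $\gamma$ satisfy $D(\gamma)\le\alpha^2$, and draw $\omega$ given $H$. An edge $uv$ has at least $\theta\mu$ common neighbors in $H$. Each remains a common neighbor in $H_0$ independently with probability $\beta^2$. So none remains with probability at most $e^{-\theta\mu^{1/3}}=o(1)$. Otherwise, by symmetry, $z_{uv}$ is uniform among the common neighbors in $H$.

Since $\ell(\gamma_{uv},\hat\gamma_{uv})=\delta(uvz_{uv})$, the quantity
$$\xi=\mathbb E_\nu\,\ell(\gamma_{uv},\hat\gamma_{uv})$$
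has expectation at most $D(\gamma)+o(1)$. By Markov's inequality, some $\omega$ satisfies both (11) and $\xi\le3\alpha^2$. Fix this $\omega$.

*Step 4: synchronizing the encoding.* Let $\hat\delta$ be the defect of $\hat\gamma$. By (1), $D(\hat\gamma)\lesssim D(\gamma)+\xi\lesssim\alpha^2$. Thus $T=\{\hat\delta>\alpha\}$ has $\nu(T)\lesssim\alpha$. By (11), the mean of $\hat\delta$ over all triples is $O(\alpha)$.

Choose $z$ for which the mean of $\hat\delta(uvz)$ over pairs $uv$ is $O(\alpha)$. The set $S=\{uv:\hat\delta(uvz)>\sqrt\alpha\}$ has density $O(\sqrt\alpha)$, and (11) gives $\nu(S)\lesssim\sqrt\alpha$. The cone at $z$ therefore shows that $\mathcal E(\hat\gamma)\lesssim\sqrt\alpha$. Finally,
$$\mathcal E(\gamma)\le2\xi+2\mathcal E(\hat\gamma)\lesssim\sqrt\alpha.\qquad∎$$

### 6.4 Proof of Theorem 3.2

*Settings (A) and (B).* Apply Proposition 6.4 with $\eta=\eta_0$. If $D(\gamma)\le\eta'$, then Proposition 6.2 gives (5). Otherwise $\mathcal E(\gamma)\le1\le D(\gamma)/\eta'$. In (B), neither the event nor the constant depends on $\sigma$.

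*Setting (C).* Write $\rho(x,y)=\|x-y\|_F$, which is bounded on $G$. The case $s=2$ follows from (B) with $\sigma=1$. For $s<2$ we combine solutions at all scales.

Let $\sigma_j=2^{-j}$ for $j\ge0$, and let $D_j$ be the value of $D(\gamma)$ for the loss $\ell_{\sigma_j}$. These losses increase with $j$. By (B), there is $g^j\in G^V$ whose mean $\ell_{\sigma_j}$-loss is $O(D_j)$.

Put $y_v=(g^j_v)^{-1}g^{j+1}_v$. Bi-invariance and (1) give $\mathbb E_\nu\,\ell_{\sigma_j}(y_u,y_v)\lesssim D_{j+1}$. By (3) for the graph $\Sigma$, some $y\in G$ satisfies $\mathbb E_\nu\,\ell_{\sigma_j}(y_v,y)\lesssim D_{j+1}$. Replace $g^{j+1}$ by $g^{j+1}y^{-1}$, successively for $j=0,1,\dots$. This changes no ratios, and it ensures that
$$\mathbb P_\nu\big(\rho(g^j_v,g^{j+1}_v)>\sigma_j\big)\lesssim D_{j+1}.$$

Say that $v$ *stops* at the first $j$ with $\rho(g^j_v,g^{j+1}_v)>\sigma_j$, and put $g_v=g^j_v$ for that $j$. If $v$ never stops, put $g_v=\lim_jg^j_v$. For a pair $uv$, let $J$ be the first $j$ at which $u$ stops, $v$ stops, or
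$$\rho\big(\gamma_{uv},\,g^{j+1}_u(g^{j+1}_v)^{-1}\big)>\sigma_{j+1}.$$
Then $\mathbb P_\nu(J=j)\lesssim D_{j+1}$.

If $1\le J<\infty$, then $g^J$ has error at most $\sigma_J$ on $uv$, and $g$ is within $2\sigma_J$ of $g^J$ at both vertices. So $\rho(\gamma_{uv},g_ug_v^{-1})\le5\sigma_J$. This error is $O(1)$ if $J=0$, and it is zero if $J=\infty$. Writing $r=\rho(\gamma_{uv}\gamma_{vw}\gamma_{wu},I)$, we conclude that
$$\mathbb E_\nu\,\rho(\gamma_{uv},g_ug_v^{-1})^s\lesssim\sum_j\sigma_j^sD_{j+1}\lesssim\mathbb E_\nu\sum_j\sigma_j^s\min(1,r^2/\sigma_j^2)\lesssim\mathbb E_\nu\,r^s.$$
This is (5), and Proposition 4.2 completes the proof. ∎

## 7 Conclusion

On a random hypergraph, short cycles certify global synchronizability at the threshold where every vertex of every hyperedge is checked by one of them. Above this threshold their average inconsistency determines the optimal cost up to a constant factor. Cycles of order at least two do this for every group. Triangles in a graph do it for matrix groups but not for all groups, so higher-order cycles have a provable advantage.

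Several questions remain. We have not optimized the bound $d\le\mu^{1/7}$, and we have shown that a restriction on the group is needed only for $n=2,3$. For $k=n-1\ge2$, we do not know whether the product test of CHMP can replace $d_C$. Distributed synchronization also suggests letting $n$ grow with $m$.

## A Additional Proofs

We use the following case of the concentration theorem of [26].

**Theorem A.1.** *Fix $r\ge2$ and $c,t>0$. Let $A_{uv}$ count the hyperedges of $\mathcal H(r,N,p)$ containing $u\ne v$, with $A_{uu}=0$. If the expected degree $\Delta$ is at least $c\log N$, then $\|A-\mathbb EA\|=O(\sqrt\Delta)$ with probability $1-O(N^{-t})$.*

The matrix $\mathbb EA$ has only one positive eigenvalue, so on this event $\lambda_2(A)\le O(\sqrt\Delta)$. By the Courant–Fischer theorem, a weighted graph with degrees $\gtrsim\Delta$ and second adjacency eigenvalue at most $o(\Delta)$ is an $o(1)$-expander.

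**Proof of Lemma 4.1.** Put $\bar\mu=\mu(1+\varepsilon/2)/(1+\varepsilon)\ge(1+\varepsilon/2)\mu^*$. By Chernoff's bound, we can choose $\theta$ so that a binomial variable of mean $(1-o(1))\mu$ is below $\theta\mu$ with probability at most $e^{-\bar\mu}$. Since $\mu\gtrsim\log m$, any polynomial number of such variables are w.h.p. all $O(\mu)$.

*Parts 1 and 2 for $k=n-1$.* Given $h\in H$, the number of short cycles through $h$ is $\mathrm{Bin}(m-n,p^n)$. The expected number of hyperedges in fewer than $\theta\mu$ of them is at most
$$m^np\,e^{-\bar\mu}\asymp m^{n-1/n}\mu^{1/n}e^{-\bar\mu}=o(1).$$
Also $mp\ge\sqrt m$, so w.h.p. every $(n-1)$-set lies in $(1+o(1))mp$ hyperedges. Both parts follow.

*Parts 1–3 for $k\le n-2$.* For fixed $r$, any $r$ distinct $(k+1)$-sets satisfy
$$\mathbb P(\text{all are poor})\le e^{-r\bar\mu},\tag{12}$$
even after conditioning on the presence of boundedly many hyperedges. To see this, count only the unconditioned $n$-sets that contain exactly one of the $r$ sets. This gives $r$ independent binomials of mean $(1-o(1))\mu$.

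Let $Z$ count the poor supersets of a given $k$-set. By (12), $\mathbb E\binom Zr\le\binom mre^{-r\bar\mu}$. For a large constant $r$, Markov's inequality gives $\mathbb P(Z\ge m/\log m)=o(m^{-k})$. This proves the first assertion of part 3.

For the second assertion, there are w.h.p. no poor sets if $\mu\ge\log^2m$. If $\mu<\log^2m$, then w.h.p. every $(k+2)$-set lies in at most $k+2$ hyperedges, since $m^{k+2}(\mu/m)^{k+3}\to0$. A rich set lying in more than $(k+2)r$ hyperedges outside the core then lies in $r$ distinct hyperedges that contain distinct poor sets. The expected number of such configurations is at most $m^{k+1}(2^n\mu)^re^{-r\bar\mu}$, which is $o(1)$ for large $r$.

For the third assertion, a partition of $h$ into parts of sizes $a,n-a\ge1$ is crossed by
$$\binom n{k+1}-\binom a{k+1}-\binom{n-a}{k+1}\ge\binom{n-1}k$$
sets of size $k+1$. By (12), the expected number of hyperedges with a partition crossed only by poor sets is $O(m^{k+1}\mu)\exp\big(-\binom{n-1}k\bar\mu\big)=o(1)$.

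Every $(k+1)$-set lies in $O(\mu)$ hyperedges, and almost all of these sets are rich. This gives part 1. Summing part 3 over the $(k+1)$-supersets of a $k$-set gives part 2.

*Part 4.* Let $|\tau|=i\le\min(k,n-2)$. The sets $h\setminus\tau$ with $\tau\subset h\in H$ form a copy of $\mathcal H(n-i,m-i,p)$, with expected degree $\Delta\asymp m^{n-i-1}p\gtrsim\log m$. By Theorem A.1, its matrix has $\lambda_2\le O(\sqrt\Delta)$, simultaneously for all $\tau$. Restricting to the vertices of $L_\tau$ does not increase $\lambda_2$.

Removing the hyperedges outside the core subtracts a nonnegative symmetric matrix with row sums $o(\Delta)$, and leaves row sums $\asymp\Delta$. This follows from part 3 if $i=k$ and from part 2 if $i<k$. Hence $L_\tau$ is an $o(1)$-expander.

If $|\tau|=k=n-1$, condition on the hyperedges containing $\tau$. The link is then an Erdős–Rényi graph on $(1+o(1))mp$ vertices with edge probability $p^{n-1}$. Theorem A.1 gives $\lambda_2\le O(\sqrt\mu)$ for all $\tau$, and all degrees are at least $\theta\mu$ by part 1. ∎

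**Proof of Theorem 3.3.** For an $n$-set $h$, let $v(h)$ be its smallest vertex. Call $h$ *loose* if $h\in H$ and no short cycle contains $h$ together with another hyperedge through $v(h)$. Let $X$ count the loose sets, and let $P$ be the probability that a given set is loose.

Suppose $k\le n-2$. A hyperedge $h$ is loose when no other hyperedge contains one of the $\binom{n-1}k$ subsets of $h$ of size $k+1$ through $v(h)$. Thus
$$\mathbb EX\gtrsim m^{k+1}\mu\exp\Big(-\tbinom{n-1}k\mu\Big)\to\infty.$$
If distinct $h,h'$ share one of these subsets, they cannot both be loose. Otherwise their families of forbidden hyperedges overlap in $O(m^{n-k-2})=o(1/p)$ members. So both are loose with probability at most $(1+o(1))P^2$.

Suppose $k=n-1$. Then $P=p(1-p^n)^{m-n}$, so $\mathbb EX\gtrsim m^{n-1/n}e^{-\mu}\to\infty$. For $h\ne h'$, a vertex outside $h\cup h'$ completes both to short cycles with probability at most $p^{2n-1}$. Different outside vertices involve disjoint sets of hyperedges. So both $h$ and $h'$ are loose with probability at most
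$$p^2(1-2p^n+p^{2n-1})^{m-2n}=(1+o(1))P^2.$$

In either case, Chebyshev's inequality gives a loose hyperedge $h$ w.h.p. Assign the identity to every vertex in every hyperedge, except that $h$ assigns some $x\ne1$ to $v(h)$. Every short cycle is then synchronizable.

The expected vertex degree is at least of order $\sqrt m$. A union bound over cuts therefore shows that w.h.p. the hypergraph remains connected after any one hyperedge is deleted. So any $g$ compatible with $H\setminus\{h\}$ is constant, and a constant $g$ is not compatible with $h$. ∎
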